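# A Short Proof of Logarithmic Regret for Distributed Flow Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Liu and Zhao showed how several flows can share a network with unknown edge costs while spending only $O(\log T)$ of the first $T$ slots away from a Nash equilibrium. We give a short proof of this theorem. On every sample path, the regret is at most the scheduled overhead plus an exponential function of the last epoch with inaccurate estimates. One Chernoff estimate shows that this second term has finite mean. The proof needs no barycentric spanner, no tail bound for the sample counts and no comparison of the starting times of periods. It also allows a smaller exploration parameter, and it shows that the routing settles permanently after a time of finite expectation.

***Keywords: Flow Scheduling, Multi-Armed Bandit, Best Response, Logarithmic Regret***

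## I. INTRODUCTION

We study $K$ users, each routing one unit of flow through a common network. The cost of an edge is random, and its mean is an unknown function of the load. In the algorithm of Yang, Liu and Zhao [1], the routers sample edge costs on a sparse, predetermined schedule. After each sampling period, the users take turns moving to the path that looks cheapest.

The main result of [1], its Theorem 4, gives logarithmic regret once the exploration parameter $G$ reaches an explicit threshold. We prove it again for the same algorithm and the whole range of $G$, using no result of [1]. A conference version of that paper appeared as [2]. Our comparisons and equation numbers refer to [1].

### A. Background of the Routing Game

Each user is charged the cost that its flow adds to the network. The total cost is therefore a potential, and best responses must stop. This argument goes back to Rosenthal [3] and to Monderer and Shapley [4], and it is Theorem 1 of [1]. We include its short proof. The remaining difficulty is that a wrong estimate can destroy an equilibrium, while the periods that follow are exponentially long.

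### B. Online Learning with Forced Exploration

The schedule is the deterministic sequencing of exploration and exploitation (DSEE) of Vakili, Liu and Zhao [5], which Liu and Zhao [6] applied to single-user routing. Both papers bound the expected exploitation regret by a constant. In their setting, the sample counts are deterministic and correct estimates give the correct action at once. Neither property holds here. Multi-user resource sharing is also treated in [7] and [8], with different algorithms.

The only earlier proof of the present theorem that we know is in [1, Appendix E]. It has four stages:

1. Bernstein's inequality bounds the sample counts from below.
2. A barycentric spanner reduces all paths to a basis.
3. The error on each basis path is divided among its edges.
4. Errors are summed over a window of periods before each slot, using a comparison of starting times that [1] presents as heuristic.

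We replace these stages by one deterministic lemma and one probability estimate. Waiting until the sample means are accurate forever is an idea of Robbins [9]. Cowan and Katehakis [10] used it to obtain almost sure regret bounds. Here an exponential moment of the waiting time gives the expected regret as well. The estimate uses Chernoff's method and the familiar union bound over signs for an $\ell_1$ error, as in [11].

We keep the performance measure of [1].

**Definition 1:** The **regret** $R(T)$ is the number of slots $t\le T$ in which the flows are not being transmitted at a Nash equilibrium. All slots spent on exploration or route computation are counted.

## II. SYSTEM MODEL

### A. Cost Modeling

The network is a finite graph $(V,E)$ with $N=|V|$ nodes. A *routing* $F$ assigns to each user a simple path from its source to its destination. Let $D$ be the number of routings, and let $f_e$ be the number of users on edge $e$.

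A *pair* $i=(e,j)$ consists of an edge and a load $j\in\{1,\dots,K\}$. Its cost $c_e(j)$ has a fixed distribution with finite mean $\bar c_e(j)$, and costs in different slots are independent. The mean increases with $j$, and the idle cost $\bar c_e(0)$ is known. The expected total cost is

$$\bar C(F)=\sum_{e\in E}\bar c_e(f_e).$$

### B. Incentive

Withdraw one user, and let $g_e$ be the remaining loads. The *prices* of an edge and of a path for this user are

$$\pi_e=\bar c_e(g_e+1)-\bar c_e(g_e),\qquad \pi(p)=\sum_{e\in p}\pi_e. \tag{1}$$

A routing is a *Nash equilibrium* if every user is on a path of minimum price.

As in [1], let $c$ be the smallest value of $|\pi(p)-\pi(q)|$, over all users, all placements of the other users and all distinct paths $p,q$. We assume $c>0$, which the threshold of [1] also requires.

## III. ALGORITHM IN KNOWN MODEL

### A. Virtual Game

In one *circle*, users $1,\dots,K$ are in turn withdrawn and placed on a path of minimum price. The first circle simply inserts them. Each path is computed by the Bellman–Ford algorithm in $N$ slots, so a circle takes $NK$ slots.

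### B. Nash Equilibrium Point

**Theorem 1:** From any routing, $D$ circles with the true prices lead to a Nash equilibrium, which later circles leave unchanged.

**Proof:** A move from $p$ to $q$ changes $\bar C$ by $\pi(q)-\pi(p)\le -c$. Hence no routing is revisited, and there are at most $D-1$ moves. One of the first $D$ circles therefore has no move. At that point every user is on its unique cheapest path, and nobody moves again. ∎

## IV. ALGORITHM IN UNKNOWN MODEL

Time is divided into *epochs* $n=1,2,\dots$. Each epoch is an exploration period followed by an exploitation period.

### A. Exploration

An exploration period has $N$ slots. In each slot, the cost of one random pair is sampled. The pairs are chosen independently of the costs. Write $m_i(n)$ for the number of samples of pair $i$ in the first $n$ periods.

In [1], exploration is described as a random walk with a random load, started by each source in turn. It is analyzed there as if the slots chose their pairs independently. In both models, successive groups of $K$ periods are i.i.d., and each group has a positive probability of sampling any given pair. Thus almost surely

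$$m_i(n)\to\infty\quad\text{for every pair } i. \tag{2}$$

### B. Exploitation

The routers run one circle, starting from the previous routing. They use estimated prices $\hat\pi_e$, obtained from (1) by substituting the sample means $\hat c_e(j)$. An unsampled pair has an arbitrary estimate. The resulting routing is used in the remaining slots of the epoch, which we call *transmission slots*.

As in [1], the route computation is taken to return a path of minimum estimated price. The routers may replace negative estimated prices by zero to avoid negative cycles. Our proof covers both conventions.

### C. DSEE

After the circle of epoch $n$, transmission continues until the first slot $t$ with $nN<G\log t$. That slot begins epoch $n+1$. Logarithms are natural. The rule gives two facts at once:

$$\text{every transmission slot } t \text{ of epoch } n \text{ satisfies } t\le \exp(nN/G); \tag{3}$$

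$$\text{at most } 1+(G/N)\log T \text{ epochs begin by slot } T. \tag{4}$$

## V. REGRET ANALYSIS

### A. Hypotheses

Theorem 4 of [1] asserts regret $O(\log T)$ whenever

$$G\ge\max\left(\frac3r,\ \frac{8d^2|E|\sigma^2}{rc^2}\right). \tag{5}$$

Here $d\ge1$ is the largest dimension of a user's path space, $r>0$ is the least sampling probability, and $\sigma^2$ is called the largest variance of the costs.

Since $R(T)$ is random, the assertion can be read almost surely or in expectation. We prove both. The first reading needs no further hypothesis. For the second, we make explicit two properties of $r$ and $\sigma$ that the proof in [1] uses.

**(H1) Sampling.** There is a constant $b\ge0$ such that each $m_i(n)$ is at least a sum of independent $\{0,1\}$-valued variables whose means total at least $rNn-b$.

Independent slots that sample each pair with probability at least $r$ satisfy (H1) with $b=0$. This is the setting of [1, (45)–(47)]. The random walk satisfies (H1) with one indicator per period. In that case, $rN$ is the least probability that a period samples a given pair, averaged over the $K$ sources.

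**(H2) Tails.** For some $\sigma>0$, every pair satisfies

$$\mathbb E\exp\big(\lambda[c_e(j)-\bar c_e(j)]\big)\le\exp(\sigma^2\lambda^2/2)\qquad\text{for } |\lambda|\le u:=\frac{c}{2|E|\sigma^2}.$$

Inequality (52) of [1] uses a sub-Gaussian bound with parameter $\sigma^2$. We need this bound only near $\lambda=0$, so every light-tailed distribution qualifies for a suitable $\sigma$.

Appendix D shows that the statement in expectation is false if either property is dropped.

### B. Regret Order

**Theorem 2:** There is a random time $\tau$ after which all transmission slots use one fixed Nash equilibrium, and

$$R(T)\le (K+1)(G\log T+N)+\tau\qquad\text{for all } T\ge1. \tag{6}$$

**(a)** For every $G>0$, $\tau$ is almost surely finite. Hence $R(T)=O(\log T)$ almost surely.

**(b)** If (H1) and (H2) hold and

$$G\ge\frac1r\left(1+\frac{4|E|\sigma^2}{c^2}\right), \tag{7}$$

then $\mathbb E\tau<\infty$. Hence $\mathbb E R(T)\le(K+1)G\log T+O(1)$.

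The average of the two terms in (5) already exceeds the right side of (7). So Theorem 2 covers every $G$ allowed in [1].

The proof uses one definition. For $i=(e,j)$, let $\delta_i=\hat c_e(j)-\bar c_e(j)$ be the error of the estimate used in a given epoch.

**Definition 2:** An epoch is **accurate** if $\sum_{i\in I}|\delta_i|<c$ for every set $I$ of at most $2|E|$ pairs. Let $L$ be the last inaccurate epoch. Put $L=1$ if there is none, and $L=\infty$ if there are infinitely many.

**Lemma 1:** Let $\tau=\exp((L+D)N/G)$. Then all transmission slots after $\tau$ use one fixed Nash equilibrium, and (6) holds.

**Lemma 2:** Assume (H1) and (H2). Put $a=c^2/(4|E|\sigma^2)$ and $\gamma=1-\exp(-a)$. There is a constant $A$ such that, for all $n$,

$$\mathbb P(\text{epoch } n \text{ is inaccurate})\le A\exp(-\gamma rNn).$$

By Lemma 1, a last error in epoch $n$ costs at most a constant times $\exp(nN/G)$ slots. By Lemma 2 and (7), its probability decays at a strictly faster exponential rate. Appendices A–C give the complete proofs.

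The linear dependence on $|E|$ in (7) comes from adding the errors before estimating them. Dividing the tolerance $c$ among the edges costs a second factor of $|E|$. Indeed, under (5), the exponential in [1, (52)] is only guaranteed to be at most $t^{-1/|E|}$, whereas that argument needs $t^{-1}$. Lemma 2 also closes this gap.

## VI. CONCLUSIONS

The regret of the algorithm of [1] is controlled by its last inaccurate epoch. The strong law makes this epoch finite, and a Chernoff estimate gives it the required exponential moment. The resulting threshold does not involve the dimension of the path space. Only the scheduled overhead grows with $T$. The additive constant can be very large, as can the constant in [1], and we have not tried to optimize it.

## APPENDIX A: PROOF OF LEMMA 1

Consider a user's turn in an accurate epoch. The prices (1) involve at most $2|E|$ distinct pairs, so

$$\sum_{e\in E}|\hat\pi_e-\pi_e|<c.$$

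Replacing a negative $\hat\pi_e$ by zero only reduces its error, because $\pi_e\ge0$. If $p$ is the truly cheapest path and $q$ is any other path, their common edges cancel and

$$\hat\pi(q)-\hat\pi(p)\ \ge\ c-\sum_{e\in E}|\hat\pi_e-\pi_e|\ >\ 0.$$

So every circle after epoch $L$ makes the same choices as a circle with the true prices. By Theorem 1, all transmissions from epoch $L+D$ onward use one fixed Nash equilibrium.

By (3), the transmission slots of earlier epochs lie in $[1,\tau]$, so they contribute at most $\tau$ to the regret. Each epoch has $(K+1)N$ other slots. By (4), these contribute at most $(K+1)(G\log T+N)$. ∎

## APPENDIX B: PROOF OF LEMMA 2

Fix $n$, and write $m_i=m_i(n)$ and $m=\min_i m_i$. If the epoch is inaccurate, then some signed sum $S=\sum_{i\in I}\pm\delta_i$ with $|I|\le2|E|$ is at least $c$. There are at most $3^{K|E|}$ such sums. Fix one of them.

Condition on the sequence $W$ of sampled pairs, and suppose that $m\ge1$. Then $umS$ is a linear combination of independent centered samples. Each pair $i\in I$ contributes $m_i$ samples, with coefficient $\pm um/m_i\in[-u,u]$. By (H2),

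$$\mathbb E[\exp(umS)\mid W]\le\exp\Big(\sum_{i\in I}\frac{\sigma^2u^2m^2}{2m_i}\Big)\le\exp(|E|\sigma^2u^2m)=\exp(am).$$

Since $uc=2a$, Markov's inequality gives

$$\mathbb P(S\ge c\mid W)\le\exp(-am)\le\sum_i\exp(-am_i). \tag{8}$$

This bound is trivially true when $m=0$.

A $\{0,1\}$-valued variable $Y$ satisfies $\mathbb E\exp(-aY)=1-\gamma\,\mathbb EY\le\exp(-\gamma\,\mathbb EY)$. Hence (H1) gives

$$\mathbb E\exp(-am_i)\le\exp(-\gamma(rNn-b)).$$

Take expectations in (8) and add over the signed sums. This proves the lemma with $A=3^{K|E|}K|E|\exp(b)$. ∎

## APPENDIX C: PROOF OF THEOREM 2

Take $\tau$ from Lemma 1.

**(a)** Given $W$, the samples of each pair are i.i.d. By (2) and the strong law of large numbers, every $\delta_i$ tends to zero almost surely. Thus $L$ and $\tau$ are almost surely finite.

**(b)** Since $\exp(a)>1+a$, we have $1/\gamma<1+1/a$. Condition (7) says that $1+1/a\le Gr$, so $1/G<\gamma r$. By Lemma 2 and the finiteness of $L$,

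$$\mathbb E\exp(LN/G)\le\exp(N/G)+A\sum_{n\ge1}\exp\big(nN(1/G-\gamma r)\big)<\infty.$$

Therefore $\mathbb E\tau<\infty$. ∎

## APPENDIX D: THE ROLE OF THE HYPOTHESES

This appendix is not used in the proof. It shows that (5) does not give logarithmic expected regret if $\sigma^2$ is only a variance, or if $r$ is only a marginal probability for each slot.

Let two users share a source and a destination joined by two parallel undirected edges. Add ten isolated nodes, so that $N=12$. Let

$$c_1(1)=1,\qquad c_1(2)=X,\qquad c_2(1)=2,\qquad c_2(2)=4,$$

where $\mathbb EX=2$. The true prices of the two edges are always $1$ and $2$. Thus $c=1$ and $d=2$, and the only equilibrium has both users on edge 1.

Let $B_n$ be the event that, in epoch $n$, the pairs $(1,1)$ and $(2,1)$ have been sampled and $\hat c_1(2)>3$. On $B_n$, the second user will not join the first on edge 1, so every transmission slot of the epoch counts as regret. For large $n$, the epoch ends at $T_n=\lfloor\exp(12n/G)\rfloor$ and has $T_n-T_{n-1}-36=\Theta(T_n)$ transmission slots. Hence

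$$\mathbb ER(T_n)=\Omega\big(T_n\,\mathbb P(B_n)\big).$$

*Without (H2).* Let the slots choose pairs independently and uniformly. Let $\mathbb P(X>x)=(4/(3x))^3$ for $x\ge4/3$, so that $X$ has mean 2 and finite variance. The event $B_n$ occurs if the first three slots sample $(1,2)$, $(1,1)$ and $(2,1)$, and the first sample exceeds $36n$. This has probability $\Theta(n^{-3})$. For every $G$, therefore, $\mathbb ER(T_n)=\Omega(T_n/\log^3T_n)$.

*Without (H1) for the given $r$.* Let $X$ be Gaussian with mean 2 and standard deviation $\sigma=1/5$. Let each period choose one load uniformly and keep it during a simple random walk. Every slot samples every pair with probability $1/4$, and (5) with $r=1/4$ allows $G=12$. The event $B_n$ occurs if period 1 uses load 2 and produces a sample mean $\hat c_1(2)>3$, periods $2,\dots,n$ use load 1, and period 2 visits both edges. This has probability $\Theta(2^{-n})$. For $G=12$, therefore, $\mathbb ER(T_n)=\Omega(T_n^{1-\log2})$.
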